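\documentclass[12pt]{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2.0cm,right=2.0cm,top=2.5cm,bottom=3.5cm,headheight=12pt,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\slope}{|\partial f|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The continuous-time limit of the proximal point algorithm]{On the continuous-time limit of the proximal point algorithm for quasiconvex functions in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limit of the proximal point algorithm, as its parameters tend to zero, for lower semicontinuous quasiconvex functions bounded below on arbitrary Hadamard spaces. Without any compactness, continuity or semiconvexity, the interpolated iterates have convergent subsequences, and all limits run along a single curve. For a class which includes the convex and the strongly quasiconvex functions, this curve is the trajectory of a unique gradient flow, and the exponential formula holds if the slope is lower semicontinuous. For strongly quasiconvex functions, every run with parameters at most $c$ stays within distance $O(c^{1/3})$ of that trajectory for all time, with an explicit constant. The exponent $1/3$, which replaces the exponent $1/2$ of the convex theory, is optimal already in the Euclidean plane.
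\end{abstract}

\maketitle

\section{Introduction}

The proximal point algorithm \cite{Mar1970,Roc1976} seeks a minimizer of a function $f$ on a metric space $(X,d)$ by repeatedly choosing
\[
x^{k+1}\in\mathrm{argmin}_{y\in X}\left\{f(y)+\frac{1}{2c_k}d^2(x^k,y)\right\}
\]
for given parameters $c_k>0$. There are two basic questions about this iteration: what happens as $k\to\infty$, and what happens as the parameters tend to zero. For convex lower semicontinuous (lsc) functions on a Hadamard space, both have been answered. The iterates converge weakly to a minimizer if there is one and $\sum_kc_k=\infty$, as shown by Ba\v{c}\'ak \cite{Bac2013}. For vanishing parameters, they converge to the gradient flow $u$ of $f$, by the nonlinear versions of the Crandall--Liggett theorem \cite{CL1971} due to Jost \cite{Jos1998} and Mayer \cite{May1998}. If $c_k\leq c$, one even has
\[
d^2\big(x^k,u(c_0+\dots+c_{k-1})\big)\leq c\,(f(x^0)-\inf f),
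\]
see \cite{NSV2000} and \cite[Chapter 4]{AGS2008}. The algorithm is thus a discretization of order $1/2$ of an intrinsic dynamical system, and in nonsmooth spaces it is the standard way to construct that system.\\

Beyond convexity, the first question has recently been settled for the strongly quasiconvex functions of Polyak \cite{Pol1966}, by Lara \cite{Lar2022} in Euclidean spaces and by Pischke \cite{Pis2024} in all Hadamard spaces (see also \cite{DP2026} and the survey \cite{GLM2024}). These results keep the parameters away from zero, and the second question is not covered by the general theory of gradient flows either. That theory produces a limit in one of two ways. Either bounded parts of sublevel sets are compact in a suitable topology \cite[Chapter 2]{AGS2008}, which yields subsequential convergence in that topology but neither uniqueness nor a rate. Or $f$ is semiconvex, which yields a contraction estimate for the flow \cite{AGS2008,MS2020,OP2017}. A strongly quasiconvex function on a Hadamard space need not have metrically compact sublevel sets, it can be discontinuous along geodesics, and its proximal maps can be set-valued. As we shall see, its flow need not even be continuous in the starting point.\\

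Previous work on continuous-time descent for quasiconvex functions mostly concerns Euclidean spaces. There, proximal orbits are self-contracted and hence of finite length when bounded \cite{DDDL2015}. Descent curves were constructed by Daniilidis, Drusvyatskiy and Lewis \cite{DDL2015}, and their existence and uniqueness were studied by Longinetti, Manselli and Venturi \cite{LMV2015}. Daniilidis and Salas \cite{DS2023} used Moreau's sweeping process \cite{Mor1977} to obtain steepest descent curves from almost every point for certain regular locally Lipschitz quasiconvex functions. For continuously differentiable strongly quasiconvex functions, Lara, Marcavillaca and Vuong \cite{LMV2024} showed that gradient trajectories converge exponentially. In Hadamard spaces, the closest work is that of Ohta \cite{Oht2017}, who proved that proximal orbits of quasiconvex functions are self-contracted, a property which passes to a limit curve whenever there is one.\\

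In this paper, we show that there always is one. For every quasiconvex lsc function bounded below on a Hadamard space, the interpolated iterates have locally uniformly convergent subsequences as the parameters vanish, and all limits run along one curve which depends only on the starting point (Theorem \ref{thm:limit}). Under a nondegeneracy condition which holds for convex and for strongly quasiconvex functions, this curve is the trajectory of a unique gradient flow. If moreover the slope of $f$ is lsc along it, the iterates converge to the flow as functions of time (Theorem \ref{thm:flow}). This contains the exponential formula of Jost and Mayer for convex functions bounded below and starting points of finite value.\\

Our main quantitative result requires no assumption on the slope. If $f$ is strongly quasiconvex with value $\gamma$, if $c_k\leq c$, and if $u[r]$ denotes the point where the flow from $x^0$ enters the set $\{f\leq r\}$, then
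\[
d^2\big(x^k,u[f(x^k)]\big)\leq\left(\frac{16c^2}{\gamma}\right)^{1/3}\big(f(x^0)-f(x^k)\big)
\]
for all $k$ and all choices of the iterates (Theorem \ref{thm:rate}). So the algorithm discretizes the trajectory with order $1/3$, uniformly in time and in the space. This is the true order: for every prescribed rate $o(c^{1/3})$, there is a continuous strongly quasiconvex function on $\mathbb{R}^2$ which violates it (Theorem \ref{thm:sharp}). To our knowledge, the estimate and its optimality are new also in Euclidean spaces.\\

The proofs compare two runs at equal values of $f$ instead of at equal times. Viewing proximal steps as projections onto sublevel sets is an established idea (see \cite{DDDL2015,DDL2015,Oht2017}). However, the classical estimates for Moreau's process require the sets to move with bounded variation, which the sublevel sets of a general quasiconvex function need not do. Our main tool, Lemma \ref{lem:comp}, involves only the lengths and the sums of squared steps of the two runs. The algorithm controls both quantities by itself, and this is what replaces compactness. Comparing at equal values is also unavoidable, since convergence at equal times can fail without the assumption on the slope (Proposition \ref{prop:clock}).\\

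Section \ref{sec:prelim} collects the background on Hadamard spaces, and Section \ref{sec:paths} proves the comparison lemma. We construct the limit in Section \ref{sec:limit} and identify it as a gradient flow in Section \ref{sec:flow}. Section \ref{sec:rate} contains the rate, and Section \ref{sec:sharp} the two counterexamples.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,d)$ is a Hadamard space with more than one point. That is, $X$ is a complete geodesic metric space in which
\[
d^2((1-\lambda)x\oplus\lambda y,z)\leq(1-\lambda)d^2(x,z)+\lambda d^2(y,z)-\lambda(1-\lambda)d^2(x,y)\tag{CN}\label{CN}
\]
for all $x,y,z\in X$ and $\lambda\in[0,1]$. Here $(1-\lambda)x\oplus\lambda y$ is the point at distance $\lambda d(x,y)$ from $x$ on the (unique) geodesic from $x$ to $y$. We use the Cauchy--Schwarz inequality for the quasi-linearization of Berg and Nikolaev \cite{BN2008} in its expanded form: for all $x,x',y,y'\in X$,
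\[
d^2(x',y)+d^2(x,y')\leq d^2(x,y)+d^2(x',y')+2d(x,x')d(y,y').\tag{CS}\label{CS}
\]

\begin{lemma}[folklore, see {\cite[Section 2.1]{Bac2014}}]\label{lem:proj}
If $C\subseteq X$ is nonempty, closed and convex, then every $x\in X$ has a unique nearest point $P_Cx$ in $C$, and
\[
d^2(x,P_Cx)+d^2(P_Cx,z)\leq d^2(x,z)\quad\text{for all }z\in C.
\]
Moreover, a decreasing sequence of nonempty bounded closed convex sets has a common point.
\end{lemma}

We also need some standard facts on curves (see \cite[Section 1.1]{AGS2008}). A locally absolutely continuous curve $u$ has a speed $|u'|(t):=\lim_{h\to0}d(u(t),u(t+h))/|h|$ almost everywhere, and the integral of the speed is its length. A continuous curve of locally finite length can be written as $\eta\circ\sigma$, where $\sigma(t)$ is its length up to time $t$ and $\eta$ has unit speed, i.e.\ $\eta$ is $1$-Lipschitz with $|\eta'|=1$ almost everywhere.

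\section{Quasiconvex functions and their descent paths}\label{sec:paths}

A function $f:X\to(-\infty,\infty]$ is \emph{strongly quasiconvex} with value $\gamma>0$ if
\[
f((1-\lambda)x\oplus\lambda y)\leq\max\{f(x),f(y)\}-\lambda(1-\lambda)\frac{\gamma}{2}d^2(x,y)
\]
for all $x,y\in X$ and $\lambda\in[0,1]$, and \emph{quasiconvex} if this holds with $\gamma=0$.

\emph{From now on, $f$ is quasiconvex, lsc and bounded below, and $\dom f:=\{f<\infty\}$ is nonempty.} The sublevel sets $S_r:=\{f\leq r\}$ are then closed and convex. If $f$ is strongly quasiconvex, the case $\lambda=1/2$ shows that minimizing sequences are Cauchy, so that $f$ has a unique minimizer $x^*$. (For real-valued strongly quasiconvex lsc functions, boundedness from below is automatic by \cite[Corollary 3.10]{DP2026}.) For $x\in\dom f$ and $\beta>0$, the proximal map and the \emph{slope} are
\[
\Prox_{\beta f}(x):=\mathrm{argmin}_{y\in X}\left\{f(y)+\frac{1}{2\beta}d^2(x,y)\right\},\qquad\slope(x):=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{d(x,y)}.
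\]
The slope is a Borel function, since the supremum of this quotient over $0<d(x,y)<1/n$ is lsc in $x$.

\begin{lemma}[folklore, cf.\ \cite{AGS2008,Oht2017,Pis2024}]\label{lem:prox}
Let $x\in\dom f$ and $\beta>0$. Then $\Prox_{\beta f}(x)$ is nonempty, and each of its elements $\overline{x}$ satisfies the following.
\begin{enumerate}[(a)]
\item $d^2(x,\overline{x})\leq2\beta(f(x)-f(\overline{x}))$ and $\slope(\overline{x})\leq d(x,\overline{x})/\beta$.
\item $d(\overline{x},z)\leq d(x,z)$ whenever $f(z)\leq f(\overline{x})$.
\item If $\liminf_{\lambda\downarrow0}\big(f((1-\lambda)\overline{x}\oplus\lambda z)-f(\overline{x})\big)/\lambda\leq-\kappa$, then $d^2(\overline{x},z)\leq d^2(x,z)-2\beta\kappa$.
\item For any choice of $x_s\in\Prox_{sf}(x)$,
\[
\frac{d^2(x,\overline{x})}{2\beta}+\int_0^\beta\frac{d^2(x,x_s)}{2s^2}\,ds\leq f(x)-f(\overline{x}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
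Take a minimizing sequence $(y_n)$ of the proximal problem such that $f(y_n)\to r$ and $d(x,y_n)\to\rho$. By Lemma \ref{lem:proj}, the sets $\{y\in S_{r+1/j}\mid d(x,y)\leq\rho+1/j\}$ have a common point, and it lies in $\Prox_{\beta f}(x)$. Next, we have
\[
2\beta(f(\overline{x})-f(y))\leq d^2(x,y)-d^2(x,\overline{x})\quad\text{for all }y\in X.
\]
Taking $y=x$, respectively $y\to\overline{x}$, gives (a). The same inequality shows that $\overline{x}$ is the nearest point to $x$ in $S_{f(\overline{x})}$, so (b) follows from Lemma \ref{lem:proj}. For $y=(1-\lambda)\overline{x}\oplus\lambda z$, the right-hand side is at most $\lambda d^2(x,z)-\lambda(1-\lambda)d^2(\overline{x},z)$ by \eqref{CN}, which gives (c). Item (d) is De Giorgi's inequality \cite[Section 3.1]{AGS2008}: the optimal value of the proximal problem with parameter $s$ is at most $f(x)$ and concave in $1/s$, and hence locally Lipschitz in $s$ with derivative $-d^2(x,x_s)/(2s^2)$ almost everywhere.
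\end{proof}

Property (b) makes sense for sequences and curves alike. Let $I\subseteq[0,\infty)$ contain $0$. We call $u:I\to\dom f$ a \emph{descent path} if
\[
d(u(t),z)\leq d(u(s),z)\quad\text{whenever }s\leq t\text{ and }f(z)\leq f(u(t)).\tag{D}\label{D}
\]
A closely related notion for families of convex bodies in $\mathbb{R}^n$ is used in \cite{LMV2015}. Testing \eqref{D} with $z=u(s)$ shows that
\begin{equation}\label{eq:strict}
s\leq t\text{ and }u(s)\neq u(t)\quad\Longrightarrow\quad f(u(t))<f(u(s)).
\end{equation}
In particular, $f\circ u$ is nonincreasing. Restrictions, nondecreasing reparametrizations and concatenations of descent paths are descent paths.

We speak of a \emph{descent sequence} if $I$ is finite or $I=\mathbb{N}$. We speak of a \emph{descent curve} if $I$ is an interval and $u$ is continuous with finite length on compact subintervals. In both cases, we say that $u$ \emph{reaches} $r\in\mathbb{R}$ if $u(t)\in S_r$ for some $t$. There is then a least such $t$, the \emph{entry time}, and we write $u[r]$ for the corresponding \emph{entry point}. By \eqref{eq:strict}, we always have $u[f(u(t))]=u(t)$.\\

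The following numerical lemma is the source of the exponent $1/3$.

\begin{lemma}\label{lem:num}
If $E,E',\delta,\ell\geq0$ satisfy $E'\leq E+\delta$ and $E'^2\leq E^2+2\delta\ell$, then $E'^{3/2}\leq E^{3/2}+\frac32\delta\sqrt{\ell}$.
\end{lemma}
\begin{proof}
Assume $E'>E$ and put $M:=(E+E')/2$. Multiplying $E'-E\leq\delta$ by $(E'-E)M\leq\delta\ell$ gives $(E'-E)\sqrt{M}\leq\delta\sqrt{\ell}$. By concavity, $E'^{3/2}-E^{3/2}=\frac32\int_E^{E'}\sqrt{s}\,ds\leq\frac32(E'-E)\sqrt{M}$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $u$ and $v$ be finite descent sequences which both reach $r$. Let $L$ be the sum of the lengths of all steps of $u$ and $v$, and let $Q$ be the sum of their squares. Then
\[
d(u[r],v[r])\leq d(u(0),v(0))+4(QL)^{1/3}.
\]
\end{lemma}
\begin{proof}
We let the two sequences overtake each other in turns. Let $p_0,p_1$ be their initial terms, named so that $f(p_0)\geq f(p_1)$. We may assume $f(p_0)>r$, as the claim is trivial otherwise. As long as $f(p_k)>r$, let $p_{k+1}$ be the first term with $f(p_{k+1})<f(p_k)$ in the sequence to which $p_{k-1}$ belongs. This stops at some $K\geq1$ with $f(p_K)\leq r$, and $p_K$ is then the entry point of its sequence. Let $p_{K+1}$ be the entry point of the other sequence.

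For $1\leq k\leq K$, the term $p_{k+1}$ comes strictly after $p_{k-1}$, and its immediate predecessor $q_{k+1}$ satisfies $f(q_{k+1})\geq f(p_k)$. Put $E_k:=d(p_{k-1},p_k)$ and $\delta_k:=d(q_{k+1},p_{k+1})$. By \eqref{D}, we get $d(q_{k+1},p_k)\leq E_k$, and therefore
\begin{equation}\label{eq:crude}
E_{k+1}\leq E_k+\delta_k.
\end{equation}
For $1\leq k\leq K-2$, put $\ell_k:=d(p_k,p_{k+2})$. Then \eqref{CS} gives
\[
E_{k+1}^2+d^2(q_{k+1},p_{k+2})\leq d^2(q_{k+1},p_k)+d^2(p_{k+1},p_{k+2})+2\delta_k\ell_k.
\]
As $f(p_{k+2})<f(p_{k+1})$, we have $d(p_{k+1},p_{k+2})\leq d(q_{k+1},p_{k+2})$ by \eqref{D}, and so $E_{k+1}^2\leq E_k^2+2\delta_k\ell_k$.

The $\delta_k$ are the lengths of distinct steps, so $\sum\delta_k^2\leq Q$. The points $p_k$ of a given parity occur in order along one sequence, so $\sum\ell_k\leq L$. If $K\geq2$, Lemma \ref{lem:num} and the Cauchy--Schwarz inequality thus yield
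\[
E_{K-1}^{3/2}\leq E_1^{3/2}+\tfrac32\sqrt{QL},\quad\text{whence}\quad E_{K-1}\leq E_1+2(QL)^{1/3}.
\]
Finally, each $\delta_k$ satisfies $\delta_k^3\leq QL$. Applying \eqref{eq:crude} twice, or once if $K=1$, gives the bound for $E_{K+1}=d(u[r],v[r])$.
\end{proof}

\begin{proposition}\label{prop:unique}
If two descent curves $u,v$ reach $r$, then $d(u[r],v[r])\leq d(u(0),v(0))$.

For every $x\in\dom f$, there is a unique maximal unit speed descent curve $\eta_x$ starting at $x$, and every descent curve starting at $x$ equals $\eta_x\circ\sigma$, where $\sigma$ is its length function. The domain of $\eta_x$ is either $[0,\infty)$ or a compact interval, possibly $\{0\}$.
\end{proposition}
\begin{proof}
Sample $u$ and $v$ along finer and finer partitions of the intervals from $0$ to their entry times, and apply Lemma \ref{lem:comp}. Here $L$ stays bounded, and $Q\to0$ by uniform continuity. This proves the first claim.

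Let $\eta_1,\eta_2$ be unit speed descent curves from $x$, defined on $[0,a]$ and $[0,b]$, with $f(\eta_1(a))\geq f(\eta_2(b))$. By \eqref{eq:strict}, $f$ decreases strictly along both, so they are injective. The first claim gives $\eta_1(\sigma)=\eta_2[f(\eta_1(\sigma))]$. Hence $\eta_1=\eta_2\circ h$ for a continuous increasing $h$ with $h(0)=0$, and comparing lengths shows $h(\sigma)=\sigma$. So the union $\eta_x$ of all unit speed descent curves from $x$ is well defined and has the stated properties, except possibly for the last. If its domain were $[0,\Lambda)$ with $\Lambda<\infty$, it would have a limit $p$ at $\Lambda$, with $f(p)\leq f(\eta_x(\sigma))$ for all $\sigma$ since $f$ is lsc. Then \eqref{D} would extend to $\Lambda$ by continuity, contradicting maximality.
\end{proof}

When one of the two paths is a curve, the comparison can be made one step at a time.

\begin{lemma}\label{lem:step}
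Let $x\in\dom f$ and $\overline{x}\in\Prox_{\beta f}(x)$, and let $u$ be a descent curve which reaches $f(\overline{x})$. Put $y:=u[f(x)]$ and $\overline{y}:=u[f(\overline{x})]$. Then
\[
d(\overline{x},\overline{y})\leq d(\overline{x},y)\leq d(x,y)+d(x,\overline{x})\quad\text{and}\quad d^2(\overline{x},y)\leq d^2(x,y)+2d(x,\overline{x})d(y,\overline{y}).
\]
\end{lemma}
\begin{proof}
Before $u$ arrives at $\overline{y}$, we have $f\circ u>f(\overline{x})$. So the distance from $u$ to $\overline{x}$ is nonincreasing until then, by \eqref{D} and continuity. This is the first inequality, and the second is the triangle inequality. The third follows from \eqref{CS}, since $d(\overline{x},\overline{y})\leq d(x,\overline{y})$ by Lemma \ref{lem:prox}(b).
\end{proof}

\section{The limit of the proximal point algorithm}\label{sec:limit}

By a \emph{run} from $x\in\dom f$, we mean a sequence with $x^0=x$ and
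\[
x^{k+1}\in\Prox_{c_kf}(x^k),\tag{PPA}
\]
where $c_k>0$ and $\sum_kc_k=\infty$. Its \emph{mesh} is $\sup_kc_k$. With $t_k:=c_0+\dots+c_{k-1}$, its \emph{interpolant} is given by $U(t):=x^k$ for $t\in[t_k,t_{k+1})$. We write $\Delta:=f(x)-\inf f$.

By Lemma \ref{lem:prox}(a) and (b), every run is a descent sequence. If its mesh is at most $c$, then Lemma \ref{lem:prox}(a) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:energy}
\sum_kd^2(x^k,x^{k+1})\leq2c\Delta,\qquad\mathrm{length}(U|_{[s,t]})^2\leq2(t-s+c)\big(f(U(s))-f(U(t))\big).
\end{equation}

\begin{theorem}\label{thm:limit}
Let $X$ be a Hadamard space, let $f:X\to(-\infty,\infty]$ be quasiconvex, lsc and bounded below, and let $x\in\dom f$.
\begin{enumerate}[(a)]
\item Let $U_n$ be the interpolants of runs from $x$ whose meshes tend to zero. Then a subsequence of $(U_n)$ converges locally uniformly on $[0,\infty)$. Every such limit is a locally absolutely continuous descent curve, and hence of the form $\eta_x\circ\sigma$ with $\sigma$ nondecreasing.
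\item Let $(x^k)$ be a run from $x$ of mesh at most $c$. If $\eta_x$ reaches $f(x^k)$ within length $L$, then
\[
d^3\big(x^k,\eta_x[f(x^k)]\big)\leq\tfrac92\,cL\,\big(f(x)-f(x^k)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We may assume that all meshes are at most $1$. We first show that $\{U_n(t)\mid n\in\mathbb{N}\}$ is totally bounded for each $t$. Otherwise, after passing to a subsequence, these points have mutual distances at least some $\varepsilon>0$. Stop all runs at time $t$. By \eqref{eq:energy}, their lengths are at most $L_t:=\sqrt{2(t+1)\Delta}$, and their sums of squared steps tend to zero. After discarding finitely many runs, the error term in Lemma \ref{lem:comp} is thus at most $\varepsilon/4$ for any two of them.

Now take $M$ of the remaining indices, and among them choose $n$ with the least value $f(U_n(t))$. For each of the $M$ indices $m$, the stopped $n$-th run reaches $f(U_m(t))$, and by Lemma \ref{lem:comp} it does so within distance $\varepsilon/4$ of $U_m(t)$. It therefore visits $M$ points with mutual distances at least $\varepsilon/2$. So $(M-1)\varepsilon/2\leq L_t$, which is false for large $M$.

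As $X$ is complete, a diagonal subsequence of $(U_n)$ converges at all rational times, and then locally uniformly by \eqref{eq:energy}. Let $u$ be any locally uniform subsequential limit. By Helly's selection theorem, we may assume that $f\circ U_n$ converges pointwise to a nonincreasing function $\varphi$ along the same subsequence. Lower semicontinuity of $f$ and of length gives
\begin{equation}\label{eq:phi}
f\circ u\leq\varphi,\qquad\mathrm{length}(u|_{[s,t]})^2\leq2(t-s)(\varphi(s)-\varphi(t)).
\end{equation}
By the Cauchy--Schwarz inequality, $u$ is therefore locally absolutely continuous. Passing to the limit in \eqref{D} gives
\begin{equation}\label{eq:weakD}
d(u(t),z)\leq d(u(s),z)\quad\text{whenever }s\leq t\text{ and }f(z)<\varphi(t).
\end{equation}
To obtain \eqref{D} itself, let $s\leq t$ and $f(z)\leq f(u(t))$, and assume $u(s)\neq u(t)$. Let $t^*$ be the least time in $[s,t]$ with $u(t^*)=u(t)$. For $t'\in[s,t^*)$, we have $\varphi(t')>\varphi(t)\geq f(z)$ by \eqref{eq:phi}, and so $d(u(t'),z)\leq d(u(s),z)$. Letting $t'\uparrow t^*$ shows that $u$ is a descent curve, and Proposition \ref{prop:unique} applies.

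(b) For $j\leq k$, put $y^j:=\eta_x[f(x^j)]$ and $E_j:=d(x^j,y^j)$, so that $E_0=0$. Lemmas \ref{lem:step} and \ref{lem:num} give
\[
E_k^{3/2}\leq\tfrac32\sum_{j<k}d(x^j,x^{j+1})\sqrt{d(y^j,y^{j+1})}\leq\tfrac32\sqrt{2c(f(x)-f(x^k))\,L}.\qedhere
\]
\end{proof}

A general quasiconvex function can have plateaus, on which the limit stops. To exclude this, we use a locally uniform version of pseudoconvexity. We call $f$ \emph{nondegenerate} if for every $p\in\dom f$ which is not a minimizer, there are $z\in X$, $\kappa>0$ and a neighborhood $V$ of $p$ with
\begin{equation}\label{eq:nondeg}
\liminf_{\lambda\downarrow0}\frac{f((1-\lambda)y\oplus\lambda z)-f(y)}{\lambda}\leq-\kappa\quad\text{for all }y\in V\cap\dom f.
\end{equation}
This implies $\slope(y)\geq\kappa/d(y,z)$, so the slope is bounded away from zero near $p$. Strongly quasiconvex functions are nondegenerate (take $z=x^*$), and so are convex functions (take any $z$ with $f(z)<f(p)$). The same holds for $C^1$ functions on a Hilbert space whose critical points are minimizers (take $z=p-\nabla f(p)$).

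\begin{lemma}\label{lem:nopause}
Let $f$ be nondegenerate, and let $u$ and $\varphi$ be limits of $U_n$ and $f\circ U_n$ as in the proof of Theorem \ref{thm:limit}. If $u(s)$ is not a minimizer, then $u$ is not constant on any interval $[s,t]$ with $t>s$, and $\varphi(s+)\leq f(u(s))\leq\varphi(s)$.
\end{lemma}
\begin{proof}
Suppose that $u$ is constant on $[s,t]$, and take $z,\kappa,V$ as in \eqref{eq:nondeg} for $p=u(s)$. For large $n$, we have $U_n([s,t])\subseteq V$. If $c$ denotes the mesh of the $n$-th run, summing Lemma \ref{lem:prox}(c) gives
\[
d^2(U_n(t),z)\leq d^2(U_n(s),z)-2\kappa(t-s-c),
\]
which is impossible in the limit. So there are times $t\downarrow s$ with $u(t)\neq u(s)$. For these, \eqref{eq:weakD} with $z=u(s)$ forces $\varphi(t)\leq f(u(s))$. The remaining inequality is part of \eqref{eq:phi}.
\end{proof}

\section{The gradient flow and the exponential formula}\label{sec:flow}

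A \emph{gradient curve} of $f$ is a locally absolutely continuous curve $u:[0,\infty)\to\dom f$ such that $f\circ u$ is nonincreasing and
\[
|u'|(t)=\slope(u(t)),\qquad(f\circ u)'(t)=-\slope^2(u(t))\qquad\text{for almost all }t.
\]
This is the usual metric form of the equation $u'=-\nabla f(u)$, namely that of a curve of maximal slope \cite[Section 1.3]{AGS2008}, where we ask for the monotonicity of $f\circ u$ everywhere. We first relate this notion to \eqref{D} in both directions.

\begin{lemma}\label{lem:gradIsDesc}
Every gradient curve is a descent curve.
\end{lemma}
\begin{proof}
Let $f(z)\leq f(u(t_1))$. As $d(u(\cdot),z)$ is absolutely continuous on $[0,t_1]$, it suffices to show
\[
d(u(t+h),z)\leq d(u(t),z)+o(h)\quad\text{as }h\downarrow0
\]
at every $t<t_1$ where the two defining equations hold. This is clear if $v:=|u'|(t)$ vanishes. Otherwise, put $p:=u(t)$ and $q:=u(t+h)$, and let $p'$ be the projection of $p$ onto $S_{f(q)}$. Then $d(p,p')\leq d(p,q)=vh+o(h)$ and $f(p)-f(p')\geq v^2h+o(h)$. Since $\slope(p)=v$, it follows that $d(p,p')=vh+o(h)$. Lemma \ref{lem:proj} now gives $d(p',q)=o(h)$, and it gives $d(p',z)\leq d(p,z)$ as soon as $t+h\leq t_1$.
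\end{proof}

For a unit speed descent curve $\eta$, call an interior parameter $\sigma$ \emph{regular} if $|\eta'|(\sigma)=1$ and $f\circ\eta$ has a finite derivative at $\sigma$. Almost all parameters are regular, as $f\circ\eta$ is monotone.

\begin{lemma}\label{lem:local}
Let $\sigma$ be regular for a unit speed descent curve $\eta$, and put $m:=-(f\circ\eta)'(\sigma)$.
\begin{enumerate}[(a)]
\item We have $\slope(\eta(\sigma))=m$.
\item Let $f$ be strongly quasiconvex with value $\gamma$, and let $f(z)\leq f(\eta(\sigma))$. If $D:=d(\eta(\cdot),z)$ is differentiable at $\sigma$, then $mD'(\sigma)\leq-\frac{\gamma}{2}D(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p:=\eta(\sigma)$. Consider numbers $h_n>0$ with $h_n\to0$ and points $w_n$ such that $d(p,w_n)=O(h_n)$ and $f(w_n)\leq f(\eta(\sigma+h_n))$ for large $n$. Define $g_n(\lambda):=d^2(\eta(\sigma+\lambda h_n),w_n)/h_n^2$. We claim that
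\begin{equation}\label{eq:blowup}
g_n(\lambda)\leq g_n(0)-\lambda(2-\lambda)+o(1)\quad\text{for each }\lambda\in(0,1].
\end{equation}
Indeed, let $q_n:=\eta(\sigma+h_n)$. Since $\eta$ is $1$-Lipschitz, \eqref{CN} gives
\[
d^2\big((1-\lambda)p\oplus\lambda q_n,\eta(\sigma+\lambda h_n)\big)\leq\lambda(1-\lambda)\big(h_n^2-d^2(p,q_n)\big)=o(h_n^2).
\]
A second use of \eqref{CN} then yields
\[
g_n(\lambda)\leq(1-\lambda)g_n(0)+\lambda g_n(1)-\lambda(1-\lambda)+o(1).
\]
By \eqref{D}, we have $g_n(1)\leq g_n(\lambda)$, and so $\limsup_n(g_n(1)-g_n(0))\leq-\lambda$ for every $\lambda<1$. Thus $g_n(1)\leq g_n(0)-1+o(1)$, and inserting this into the last display proves \eqref{eq:blowup}.

(a) Clearly $\slope(p)\geq m$. Suppose that $\slope(p)>m''>m'>m$, and choose $w_n\to p$ with $w_n\neq p$ and $f(w_n)\leq f(p)-m''d(p,w_n)$. For $h_n:=m''d(p,w_n)/m'$, we eventually have $f(w_n)\leq f(p)-m'h_n\leq f(\eta(\sigma+h_n))$. But $g_n(0)=(m'/m'')^2<1$, so \eqref{eq:blowup} makes $g_n(1)$ negative for large $n$, which is absurd.

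(b) We may assume $D(\sigma)>0$, as $D'(\sigma)=0$ otherwise. Fix $m'>m$, put $a:=2m'/(\gamma D(\sigma))$, and let $w_n$ be the point at distance $ah_n$ from $p$ on the geodesic to $z$. Strong quasiconvexity gives $f(w_n)\leq f(p)-m'h_n+o(h_n)$, so \eqref{eq:blowup} applies with $g_n(0)=a^2$. Using $\sqrt{g}\leq a+(g-a^2)/(2a)$, we get
\[
D(\sigma+\lambda h_n)\leq D(\sigma)-ah_n+h_n\sqrt{g_n(\lambda)}\leq D(\sigma)-\frac{\lambda(2-\lambda)}{2a}h_n+o(h_n).
\]
Hence $D'(\sigma)\leq-(2-\lambda)/(2a)$. Letting $\lambda\downarrow0$ gives $m'D'(\sigma)\leq-\frac{\gamma}{2}D(\sigma)$, and we let $m'\downarrow m$.
\end{proof}

\begin{theorem}\label{thm:flow}
Let $X$ be a Hadamard space, and let $f:X\to(-\infty,\infty]$ be quasiconvex, lsc, bounded below and nondegenerate. Let $x\in\dom f$.
\begin{enumerate}[(a)]
\item There is exactly one gradient curve $u_x$ starting at $x$. It is a reparametrization of all of $\eta_x$, except possibly for an endpoint which minimizes $f$.
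\item Suppose that $\slope:\dom f\to[0,\infty]$ is lsc at the points of $u_x$. Then the interpolants of any runs from $x$ whose meshes tend to zero converge to $u_x$, locally uniformly on $[0,\infty)$. In particular, for $t>0$ and all choices of the proximal points,
\[
u_x(t)=\lim_{n\to\infty}\big(\Prox_{\frac{t}{n}f}\big)^n(x).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $x$ is a minimizer, all runs and descent curves from $x$ are constant, so we assume it is not.

(a) Let $\eta:=\eta_x$ have length $\Lambda\in[0,\infty]$. If $\Lambda<\infty$, then $\eta(\Lambda)$ is a minimizer. Indeed, Theorem \ref{thm:limit} and Lemma \ref{lem:nopause} would otherwise give a nonconstant descent curve from $\eta(\Lambda)$, which would prolong $\eta$. In particular $\Lambda>0$.

By \eqref{eq:strict}, $\eta(\sigma)$ is not a minimizer for $\sigma<\Lambda$. So the Borel function $m:=\slope\circ\eta$ is locally bounded away from zero on $[0,\Lambda)$. By Lemma \ref{lem:local}(a), it is finite almost everywhere and $\int_0^\Lambda m\leq\Delta$. Hence
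\[
T(\sigma):=\int_0^\sigma\frac{1}{m}
\]
is locally Lipschitz and strictly increasing on $[0,\Lambda)$. By a change of variables, its inverse $\sigma(\cdot)$ satisfies $\sigma(t)=\int_0^tm(\sigma(s))\,ds$. We define $u_x(t):=\eta(\sigma(t))$ for $t<T(\Lambda)$. If $T(\Lambda)<\infty$, then $\Lambda^2\leq T(\Lambda)\Delta<\infty$ by the Cauchy--Schwarz inequality, and we let $u_x$ rest at the minimizer $\eta(\Lambda)$ from time $T(\Lambda)$ on. As $T$ maps null sets to null sets, $\sigma(t)$ is regular for almost all $t<T(\Lambda)$. The chain rule and Lemma \ref{lem:local}(a) now show that $u_x$ is a gradient curve.

Conversely, by Lemma \ref{lem:gradIsDesc} and Proposition \ref{prop:unique}, any gradient curve from $x$ has the form $\eta\circ\tilde\sigma$, where $\tilde\sigma$ is nondecreasing and locally absolutely continuous with $\tilde\sigma'=m\circ\tilde\sigma$ almost everywhere. As long as $\tilde\sigma(t)<\Lambda$, a change of variables gives $T(\tilde\sigma(t))=t$. Once $\tilde\sigma$ attains $\Lambda$, it is constant. So this curve is $u_x$.

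(b) By Theorem \ref{thm:limit}, it suffices to show that every subsequential limit $u$ is a gradient curve. Let $\varphi$ be as in the proof of that theorem. Since $u$ runs along $\eta$ and the slope vanishes at minimizers, $\slope$ is lsc at all points of $u$.

For the $n$-th run and a time $\tau=t_k+s$ with $0<s\leq c_k$, choose $\tilde U_n(\tau)\in\Prox_{sf}(x^k)$ and put $G_n(\tau):=d(x^k,\tilde U_n(\tau))/s$. By Lemma \ref{lem:prox}(a), we have $\tilde U_n(\tau)\to u(\tau)$ and $G_n(\tau)\geq\slope(\tilde U_n(\tau))$. Thus $\liminf_nG_n\geq\slope\circ u$. Sum Lemma \ref{lem:prox}(d) over the steps made between two times $t<t'$, and apply the Cauchy--Schwarz inequality and Fatou's lemma. This gives
\[
\frac{d^2(u(t),u(t'))}{2(t'-t)}+\frac12\int_t^{t'}\slope^2(u(\tau))\,d\tau\leq\varphi(t)-\varphi(t').
\]
Before $u$ meets a minimizer, Lemma \ref{lem:nopause} shows that the monotone functions $\varphi$ and $f\circ u$ agree outside a countable set. Almost everywhere on this initial interval, we therefore get
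\[
\tfrac12|u'|^2+\tfrac12\slope^2(u)\leq-(f\circ u)'\leq\slope(u)\,|u'|,
\]
where the second inequality holds by the definition of the slope. This forces both defining equations of a gradient curve. After meeting a minimizer, $u$ is constant by \eqref{eq:strict}, and they hold trivially.
\end{proof}

\begin{remark}
The slope of a convex lsc function is lsc \cite[Section 2.4]{AGS2008}, so Theorem \ref{thm:flow} recovers the exponential formula of \cite{Jos1998,May1998} under our standing assumptions. It also applies to $\phi\circ g$ whenever this function is bounded below, $g$ is convex and continuous, and $\phi$ is $C^1$ with $\phi'>0$. On a Hilbert space, it applies to every quasiconvex $C^1$ function bounded below whose critical points are minimizers, with no modulus of continuity for the gradient.
\end{remark}

\section{The rate for strongly quasiconvex functions}\label{sec:rate}

In this section, $f$ is strongly quasiconvex with value $\gamma$. The bound in Theorem \ref{thm:limit}(b) involves the length of the trajectory, which we now eliminate by means of the following contraction property. For $z=x^*$, it extends \cite[Theorem 16]{LMV2024} from $C^1$ functions on $\mathbb{R}^n$ to the present setting.

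\begin{lemma}\label{lem:contr}
Let $u$ be a gradient curve, let $s\leq t$ and let $f(z)\leq f(u(t))$. Then
\[
d^2(u(t),z)\leq e^{-\gamma(t-s)}d^2(u(s),z).
\]
\end{lemma}
\begin{proof}
If $u(t)=x^*$, then $z=x^*$ and there is nothing to prove. Otherwise, write $u=\eta\circ\sigma$ as in the proof of Theorem \ref{thm:flow}, and put $D:=d(\eta(\cdot),z)$. Since $T'=1/m$, Lemma \ref{lem:local} gives $D'\leq-\frac{\gamma}{2}DT'$ almost everywhere on $[\sigma(s),\sigma(t)]$. So the Lipschitz function $De^{\gamma T/2}$ is nonincreasing there.
\end{proof}

In particular, every gradient curve $u$ converges to $x^*$. It also reaches $f(z)$ for every $z\in\dom f\setminus\{x^*\}$, since otherwise it would converge to $z$ as well. We put $u[\min f]:=x^*$, whether or not this level is reached in finite time.

\begin{theorem}\label{thm:rate}
Let $X$ be a Hadamard space, and let $f:X\to(-\infty,\infty]$ be lsc, bounded below and strongly quasiconvex with value $\gamma>0$. Let $x,y\in\dom f$, and let $(x^k)$ be any run from $x$ of mesh at most $c$. Then for all $k$,
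\[
d^2\big(x^k,u_y[f(x^k)]\big)\leq d^2(x,y)+\left(\frac{16c^2}{\gamma}\right)^{1/3}\big(f(x)-f(x^k)\big).
\]
Moreover, the Hausdorff distance between $\{x^k\mid k\in\mathbb{N}\}$ and $u_x([0,\infty))$ is at most
\[
\left(\left(\frac{16c^2}{\gamma}\right)^{1/6}+\sqrt{2c}\right)\sqrt{f(x)-\min f}.
\]
\end{theorem}
\begin{proof}
Put $u:=u_y$, $y^k:=u[f(x^k)]$ and $E_k:=d(x^k,y^k)$, as well as $\delta_k:=d(x^k,x^{k+1})$ and $\Delta_k:=f(x^k)-f(x^{k+1})$. By \eqref{D} and continuity, $E_0\leq d(x,y)$. So it suffices to show that
\[
G:=E_{k+1}^2-E_k^2\leq(16c^2/\gamma)^{1/3}\Delta_k.
\]
We may assume $G>0$. Then $x^{k+1}\neq x^*$, so $u$ reaches $f(x^k)$ and $f(x^{k+1})$, with entry times $t$ and $t+s$, say. On $[t,t+s)$, the values of $f\circ u$ lie between $f(x^{k+1})$ and $f(x^k)$. Hence $\int_t^{t+s}|u'|^2\leq\Delta_k$, and so $d(y^k,y^{k+1})\leq\sqrt{s\Delta_k}$. For the same reason, Lemma \ref{lem:contr} applies on this interval with $z=x^{k+1}$. Together with continuity and Lemma \ref{lem:step}, it gives
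\[
(1+\gamma s)E_{k+1}^2\leq d^2(x^{k+1},y^k)\leq E_k^2+2\delta_k\sqrt{s\Delta_k}.
\]
We have no control over $s$, but maximizing over it yields
\begin{equation}\label{eq:G}
G\leq2\delta_k\sqrt{s\Delta_k}-\gamma sE_{k+1}^2\leq\frac{\delta_k^2\Delta_k}{\gamma E_{k+1}^2}.
\end{equation}
Lemma \ref{lem:step} also gives $E_{k+1}-E_k\leq\delta_k$, so that $G\leq2\delta_kE_{k+1}$. Multiplying \eqref{eq:G} by the square of this inequality and using $\delta_k^2\leq2c\Delta_k$, we obtain
\[
G^3\leq\frac{4\delta_k^4\Delta_k}{\gamma}\leq\frac{16c^2}{\gamma}\Delta_k^3,
\]
which proves the first claim.

For the second claim, take $y=x$. It remains to bound the distance from a point $z$ of $u_x$ to the run. If $f(x^{k+1})<f(z)\leq f(x^k)$ for some $k$, then \eqref{D} gives $d(z,x^{k+1})\leq d(y^k,x^{k+1})\leq E_k+\delta_k$, which is within the stated bound. Otherwise, $f(z)\leq f(x^k)$ for all $k$. Lemma \ref{lem:prox}(c) with $\kappa=\frac{\gamma}{2}d^2(x^{k+1},z)$ then gives $(1+\gamma c_k)d^2(x^{k+1},z)\leq d^2(x^k,z)$, so that $x^k\to z$.
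\end{proof}

\begin{remark}
For Lipschitz functions, the classical order returns. If $f$ is $K$-Lipschitz on $S_{f(x)}$, then $\delta_k\leq2cK$ by Lemma \ref{lem:prox}(a), and \eqref{eq:G} gives $E_{k+1}^4-E_k^4\leq2\delta_k^2\Delta_k/\gamma$. For $y=x$, we get $E_k^4\leq8c^2K^2(f(x)-f(x^k))/\gamma$, an error of order $c^{1/2}$.
\end{remark}

\section{Optimality of the results}\label{sec:sharp}

We now show that the exponent $1/3$ cannot be improved. We identify $\mathbb{R}^2$ with $\mathbb{C}$ and write $\ip{\cdot}{\cdot}$ for the real inner product.

The idea is to let a polygon $P$, which will be the run, and a curve $Y$, which will be a descent curve, advance side by side. The segment joining them swings back and forth $N$ times. In each swing, one comparatively long edge of $P$ increases their distance by about $N^{-2}$. This produces an error of order $N^{-1}$, while the squared edge lengths only add up to order $N^{-3}$.

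\begin{lemma}\label{lem:gadget}
For every sufficiently large even $N$, there are piecewise $C^1$ curves $P,Y:[0,3]\to\mathbb{C}$ with $P(0)=Y(0)=0$, $P(3)=Y(3)$ and $\mathrm{Re}\,P(3)\geq1$, and nodes $0=\sigma_1<\dots<\sigma_M=2$ which include $1$, such that the following hold.
\begin{enumerate}[(i)]
\item Almost everywhere, $|\arg P'|,|\arg Y'|\leq1/5$, $0<|P'|\leq1$ and $|P'|/2\leq|Y'|\leq2$. Also $\int_1^2|P'|\geq1/2$.
\item On $(\sigma_k,\sigma_{k+1})$, we have $P'=v_ke_k$ with constants $v_k>0$ and $|e_k|=1$. The edge lengths $\delta_k:=v_k(\sigma_{k+1}-\sigma_k)$, supplemented by $\delta_0:=N^{-2}$, satisfy $\delta_{k-1}v_k\geq N^{-3}$ for $1\leq k<M$, and $\sum_{k\geq1}\delta_k^2\leq3N^{-3}$.
\item We have $|Y-P|^2\leq20\ip{e_k}{Y-P}$ at $\sigma_{k+1}$, and $|P-Y|^2\leq20\ip{Y'/|Y'|}{P-Y}$ almost everywhere on $[0,2]$.
\item The distance from $P(1)$ to $Y([0,2])$ is at least $1/(200N)$.
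\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta:=1/10$ and $\varepsilon:=1/(100N)$. Let $\alpha:[0,2]\to[0,\theta]$ have period $2/N$, rising linearly from $0$ to $\theta$ on $[0,1/N]$ and falling linearly back to $0$ on $[1/N,2/N]$. Each rising interval is a single interval between nodes, with $v_k:=1/N$. Each falling interval is divided into $N^2-N$ intervals of length $N^{-3}$ followed by one of length $N^{-2}$, all with $v_k:=1$. We put $e_k:=\exp(i(\alpha(\sigma_{k+1})-\varepsilon))$. This defines $P$ on $[0,2]$. Each of the $N$ periods has two edges of length $N^{-2}$ and fewer than $N^2$ edges of length $N^{-3}$, and $\delta_{k-1}=N^{-2}$ whenever $v_k=1/N$. This proves (ii).

On $(\sigma_k,\sigma_{k+1})$, put $v:=v_k$ and $\zeta:=\alpha(\sigma_{k+1})-\alpha-2\varepsilon$. On $[0,2]$, define
\[
V(\sigma):=\int_0^\sigma\exp(\alpha\tan\varepsilon)\,v\sin\zeta,\qquad W:=\frac{V\exp(-\alpha\tan\varepsilon)}{\cos\varepsilon},\qquad Y:=P-iW\exp(i\alpha).
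\]
Then $W'\cos\varepsilon+W\alpha'\sin\varepsilon=v\sin\zeta$. Differentiating $Y$, we find that this says precisely that $Y'\exp(-i(\alpha+\varepsilon))$ is real, and that
\begin{equation}\label{eq:Y}
Y'=\frac{v\cos(\zeta+\varepsilon)+W\alpha'}{\cos\varepsilon}\,\exp(i(\alpha+\varepsilon)).
\end{equation}

Over a rising interval, $V$ changes by $N^{-2}(1-\cos\theta)/\theta+O(N^{-3})$, where $0.049<(1-\cos\theta)/\theta<0.05$. On a falling interval, $\zeta=-2\varepsilon+O(N^{-2})$, except on the last piece of length $N^{-2}$, where $\zeta=O(N^{-1})$. So there $V$ changes by $-0.02N^{-2}+O(N^{-3})$. For large $N$, the change of $V$ over a period thus lies between $0.02N^{-2}$ and $0.04N^{-2}$. Within a period, $\zeta$ is first positive and then negative, so $V$ first increases and then decreases. It follows that
\[
0\leq W\leq\frac{1}{20N}\ \text{ on }[0,2]\qquad\text{and}\qquad W(1)\geq\frac{1}{100N}.
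\]
On $[2,3]$, we put $P':=1$ and $Y':=1+iW(2)$, so that $P(3)=Y(3)$ and $\mathrm{Re}\,P(3)\geq1$.

Now (i) follows from \eqref{eq:Y}, because $|W\alpha'|\leq1/200$, and $W\alpha'\geq0$ wherever $v=1/N$. Both inner products in (iii) equal $W\sin\varepsilon$, and $|P-Y|=W\leq20\sin\varepsilon$, which proves (iii). Finally, $P(1)-Y(1)=iW(1)$, while by (i) the curve $Y$ lies in the horizontal double cone with vertex $Y(1)$ and half-angle $1/5$. The distance in (iv) is therefore at least $W(1)\cos(1/5)$.
\end{proof}

We combine rescaled copies of these curves into one function. The copies accumulate at the starting point, so that each run skips all finer copies with its first step.

\begin{theorem}\label{thm:sharp}
Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(\beta)\to0$ as $\beta\to0$. Then there are a continuous strongly quasiconvex function $f:\mathbb{R}^2\to\mathbb{R}$ and parameters $\beta_n\to0$ such that every run from $0$ with constant parameter $\beta_n$ contains a point at distance at least $\omega(\beta_n)\beta_n^{1/3}$ from the whole trajectory $u_0([0,\infty))$.
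\end{theorem}
\begin{proof}
\emph{The curves.} Let $a_0:=1$. Given $a_{n-1}$, choose an even number $N_n\geq400$ to which Lemma \ref{lem:gadget} applies, and put
\[
L_n:=\frac{a_{n-1}}{3+N_n^{-2}},\qquad a_n:=L_nN_n^{-2},\qquad\beta_n:=L_nN_n^{-3}.
\]
Since $a_{n-1}/4\leq L_n\leq1$ for every choice of $N_n$, we can take $N_n$ so large that
\begin{equation}\label{eq:choice}
L_nN_n^3>8000\qquad\text{and}\qquad\omega(\beta_n)\leq L_n^{2/3}/400.
\end{equation}
We have $a_{n-1}=a_n+3L_n$ and $a_n\to0$, and so $\sum_n3L_n=1$. Define Lipschitz curves $P,Y:[0,1]\to\mathbb{C}$ from $0$ by letting their derivatives at $a_n+L_n\sigma$, for $\sigma\in[0,3]$, be the derivatives at $\sigma$ of the curves of Lemma \ref{lem:gadget} with $N=N_n$. Then $|P|,|Y|\leq2$, and $P(a_n)=Y(a_n)$ has modulus between $a_n/3$ and $a_n$.\\

\emph{The sublevel sets.} Let $O$ be the closed disc with center $10$ and radius $4$. It contains $w+10e$ whenever $|w|\leq2$, $|e|=1$ and $|\arg e|\leq1/5$. For $o\in O$, put
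\[
\psi_o(\sigma):=\max\{|P(\sigma)-o|^2,|Y(\sigma)-o|^2\}
\]
on $[0,1]$, and extend $\psi_o$ continuously to $\mathbb{R}$ with slope $-1$. For $|w|\leq2$, the vector $o-w$ has modulus in $[4,16]$ and argument at most $\arcsin(3/5)<\pi/3-1/5$ in absolute value. By (i), it follows that
\begin{equation}\label{eq:psi}
2|P'|\leq-\psi_o'\leq64\quad\text{almost everywhere on }[0,1].
\end{equation}
So $\psi_o$ is a decreasing homeomorphism of $\mathbb{R}$, depending continuously on $o$. The function
\[
\tau(z):=\min_{o\in O}\psi_o^{-1}(|z-o|^2)
\]
is therefore continuous, and $\tau\leq257$ because $\psi_o(1)\leq256$. By definition, $\tau(z)\geq\sigma$ if and only if $|z-o|^2\leq\psi_o(\sigma)$ for all $o\in O$. Since each $\psi_o$ is $64$-Lipschitz, \eqref{CN} gives
\begin{equation}\label{eq:tau}
\tau((1-\lambda)y+\lambda z)\geq\min\{\tau(y),\tau(z)\}+\lambda(1-\lambda)|y-z|^2/64.
\end{equation}

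\emph{The function.} Fix $n$, and suppress it in the following notation. Put $s_0:=0$ and $s_k:=a_n+L_n\sigma_k$ for $1\leq k\leq M$, and let $z_k:=P(s_k)$. For $0\leq k<M$, write $z_{k+1}-z_k=d_ke_k$ with $d_k>0$ and $|e_k|=1$, and put $o_k:=z_{k+1}+10e_k\in O$. By (ii) and $a_n/3\leq d_0\leq a_n$, we have
\begin{equation}\label{eq:edges}
d_{k-1}v_k\geq\beta_n/3\quad(1\leq k<M),\qquad\sum_{k=0}^{M-1}d_k^2\leq4L_n\beta_n.
\end{equation}
Moreover $|Y(s_{k+1})-o_k|\leq10$. This follows from (iii) and $L_n\leq1$ if $k\geq1$, and from $Y(s_1)=P(s_1)$ if $k=0$. Hence $\psi_{o_k}(s_{k+1})=100$ and $\tau(z_{k+1})=s_{k+1}$. Expanding the inequality $|z-o_k|^2\leq\psi_{o_k}(\tau(z))$ gives
\begin{equation}\label{eq:slack}
20\ip{e_k}{z-z_{k+1}}\geq\psi_{o_k}(s_{k+1})-\psi_{o_k}(\tau(z))\quad\text{for all }z\in\mathbb{C}.
\end{equation}
Define
\[
h_k(\sigma):=\min\Big\{d_k,\Big(d_k+10-\sqrt{\psi_{o_k}(\sigma)^+}\Big)^+\Big\}^2.
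\]
For $k=0$, we additionally multiply this by a continuous nondecreasing function which is $0$ up to $3a_n/4$ and $1$ from $a_n$ on. Each $h_k$ is continuous and nondecreasing. Since $|z_k-o_k|=d_k+10$, we have
\begin{equation}\label{eq:h}
h_k=0\text{ on }(-\infty,s_k],\qquad h_k=d_k^2\text{ on }[s_{k+1},\infty),\qquad h_k(\tau(z))\leq|z-z_k|^2.
\end{equation}
Put $H_n:=\sum_kh_k/(2\beta_n)$, so that $0\leq H_n\leq2L_n$ by \eqref{eq:edges}. Then $H:=\sum_nH_n$ is continuous and nondecreasing with values in $[0,1]$, and we define
\[
f:=-\frac{\tau}{32}-H\circ\tau.
\]
This function is continuous and bounded below, and by \eqref{eq:tau} it is strongly quasiconvex with value $2^{-10}$. Note that all $H_m$ with $m\neq n$ are constant on $[s_1,s_M]=[a_n,a_n+2L_n]$. This is clear for $m>n$, and for $m<n$ it holds because $s_M\leq3a_{n-1}/4$.\\

\emph{The run.} We claim that $\Prox_{\beta_nf}(z_k)=\{z_{k+1}\}$ whenever $s_{k+1}\leq a_n+L_n$. Let $z\neq z_{k+1}$ and $\sigma:=\tau(z)$. We have to show that
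\[
R:=|z-z_k|^2-d_k^2-\frac{\beta_n}{16}(\sigma-s_{k+1})-2\beta_n\big(H(\sigma)-H(s_{k+1})\big)>0.
\]

Suppose first that $\sigma\leq s_{k+1}$. All summands of $H$ are nondecreasing, so \eqref{eq:h} gives
\[
R\geq|z-z_k|^2-h_k(\sigma)+\frac{\beta_n}{16}(s_{k+1}-\sigma)\geq0.
\]
Equality would require $\sigma=s_{k+1}$ and $|z-z_k|=d_k$. But then $|z-o_k|\leq10$, which forces $z=z_{k+1}$.

Suppose next that $s_{k+1}<\sigma<s_M$, say $s_j\leq\sigma<s_{j+1}$. Then
\begin{align*}
2\beta_n\big(H(\sigma)-H(s_{k+1})\big)&=\sum_{l=k+1}^{j-1}d_l^2+h_j(\sigma),\\
|z-z_k|^2&=\sum_{l=k}^{j-1}\big(d_l^2+2d_l\ip{e_l}{z-z_{l+1}}\big)+|z-z_j|^2.
\end{align*}
By \eqref{eq:slack}, \eqref{eq:psi} and \eqref{eq:edges}, we have for $k\leq l<j$ that
\[
2d_l\ip{e_l}{z-z_{l+1}}\geq\frac{d_lv_{l+1}}{5}\big(\min\{\sigma,s_{l+2}\}-s_{l+1}\big)\geq\frac{\beta_n}{15}\big(\min\{\sigma,s_{l+2}\}-s_{l+1}\big).
\]
Summing over $l$ and using $h_j(\sigma)\leq|z-z_j|^2$, we get $R\geq(\frac{1}{15}-\frac{1}{16})\beta_n(\sigma-s_{k+1})>0$.

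Suppose finally that $\sigma\geq s_M$. Then \eqref{eq:slack}, \eqref{eq:psi} and (i) give
\begin{equation}\label{eq:far}
|z-z_{k+1}|\geq\ip{e_k}{z-z_{k+1}}\geq\frac{1}{10}\int_{a_n+L_n}^{a_n+2L_n}|P'|\geq\frac{L_n}{20}.
\end{equation}
So $|z-z_k|^2-d_k^2\geq L_n^2/400$. As $\sigma\leq257$ and $0\leq H\leq1$, we get $R\geq L_n^2/400-20\beta_n$, which is positive by \eqref{eq:choice}. This proves the claim. Consequently, every run from $z_0=0$ with constant parameter $\beta_n$ passes through $w_n:=P(a_n+L_n)$.\\

\emph{The trajectory.} For almost all $\sigma\in[s_1,s_M]$, the point $o:=Y(\sigma)+10Y'(\sigma)/|Y'(\sigma)|$ lies in $O$ and satisfies $\psi_o(\sigma)=100$, by (iii). This has two consequences. First, $\tau(Y(\sigma))=\sigma$, and by continuity this holds on all of $[s_1,s_M]$. Second, every $z$ with $\tau(z)\geq\sigma$ satisfies $|z-o|\leq10$, and hence $\ip{Y'(\sigma)}{z-Y(\sigma)}\geq0$. Since $f$ is a strictly decreasing function of $\tau$, the restriction of $Y$ to $[s_1,s_M]$ is thus a descent curve, up to a shift of the parameter.

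Let $z$ be a point of $u_0$. If $\tau(z)\leq s_M$, this descent curve reaches $f(z)$. By Proposition \ref{prop:unique}, $z$ then lies within distance $|Y(s_1)|\leq a_n$ of $Y([s_1,s_M])$, and (iv) yields
\[
|z-w_n|\geq\frac{L_n}{200N_n}-\frac{L_n}{N_n^2}\geq\frac{L_n}{400N_n}.
\]
If $\tau(z)>s_M$, the same lower bound follows from \eqref{eq:far} with $z_{k+1}=w_n$. By \eqref{eq:choice}, we have $L_n/(400N_n)=L_n^{2/3}\beta_n^{1/3}/400\geq\omega(\beta_n)\beta_n^{1/3}$, which completes the proof.
\end{proof}

Our last example shows that the assumption on the slope in Theorem \ref{thm:flow}(b) cannot be dropped. In particular, Theorem \ref{thm:rate} has no analogue at equal times.

\begin{proposition}\label{prop:clock}
There are a continuous strongly quasiconvex function $f:\mathbb{R}^2\to\mathbb{R}$, a point $x$ and a time $t^*$ such that $y\mapsto u_y(t^*)$ is discontinuous at $x$. Moreover, there are runs from $x$ with meshes tending to zero whose interpolants do not converge locally uniformly to $u_x$.
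\end{proposition}
\begin{proof}
Let $q(a,b):=a^2/2+b^2$ and $x:=(1,1)$. The half-parabolas $\Gamma_\kappa:=\{(a,\kappa a^2)\mid a>0\}$ are gradient trajectories of $q$, and $x\in\Gamma_1$. The proximal point of $x$ for $q$ with parameter $1/n$ is $x_n:=(\frac{n}{n+1},\frac{n}{n+2})$. It lies on $\Gamma_{\kappa_n}$, where $\kappa_n:=1+\frac{1}{n(n+2)}$.

Choose smooth functions $\chi_n:\mathbb{R}^2\to[0,1]$ with $\chi_n=1$ near $\Gamma_{\kappa_n}\cap\{1/2\leq q\leq1\}$, whose supports are compact, pairwise disjoint and at positive distances $\rho_n$ from $\Gamma_1$. Choose smooth functions $\phi_n:\mathbb{R}\to\mathbb{R}$ supported in $[1/2,1]$ with $|\phi_n'|\leq1/2$ and $\int(\phi_n')^2\geq1/16$. By letting them oscillate rapidly, we can arrange that $\|\phi_n\|_\infty\leq\rho_n^2$ and $\sum_n\|\phi_n\|_\infty(1+\|\nabla^2\chi_n\|_\infty)\leq1/2$. The continuous function
\[
F(z,r):=q(z)-r-\sum_n\chi_n(z)\phi_n(r)
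\]
is then strongly convex in $z$ with modulus $1/2$, and $\partial_rF\in[-3/2,-1/2]$. Let $f(z)$ be the zero of $F(z,\cdot)$. Then $f$ is continuous. For $r=\max\{f(y),f(z)\}$, we have $F((1-\lambda)y+\lambda z,r)\leq-\lambda(1-\lambda)|y-z|^2/4$, so $f$ is strongly quasiconvex with value $1/3$. Also $f=q$ outside $\{1/2\leq q\leq1\}$, and $f$ is bounded below.

Since $|f-q|\leq\mathrm{dist}^2(\cdot,\Gamma_1)$, the functions $f$ and $q$ have the same values and slopes on $\Gamma_1$. So $u_x$ is the gradient curve of $q$. It reaches the level $1/2$ at the time $t^*:=\int_{1/2}^{3/2}g(r)\,dr$, where $g(r)$ is the value of $|\nabla q|^{-2}$ at the point of $\Gamma_1$ with $q=r$. As $2q\leq|\nabla q|^2\leq4q$, we have $g\geq1/4$ on $[1/2,1]$.

Near $\Gamma_{\kappa_n}$, the function $f=(\mathrm{id}+\phi_n)^{-1}\circ q$ is smooth. So $u_{x_n}$ runs along $\Gamma_{\kappa_n}$, and for large $n$ it reaches the level $1/2$ at the time
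\[
\int_{1/2}^{3/2}(1+\phi_n')^2g\,dr+o(1)=t^*+\int_{1/2}^{1}(\phi_n')^2g\,dr+o(1)\geq t^*+\frac{1}{64}+o(1).
\]
Here the term linear in $\phi_n'$ tends to zero by an integration by parts. Until that time, $f$ decreases along $u_{x_n}$ at the rate $|\nabla f|^2\geq4/9$. Hence $\liminf_nf(u_{x_n}(t^*))>1/2=f(u_x(t^*))$, and $u_{x_n}(t^*)$ does not converge to $u_x(t^*)$.

Finally, $f=q$ near $x$, so Lemma \ref{lem:prox}(a) shows that $\Prox_{f/n}(x)=\{x_n\}$ for large $n$. Start the $n$-th run with $c_0=1/n$. By Theorem \ref{thm:flow}(b), applied at $x_n$, we can continue it with a constant parameter below $1/n$ such that $|U_n(t^*+1/n)-u_{x_n}(t^*)|\leq1/n$. Then $U_n$ does not converge locally uniformly to $u_x$.
\end{proof}

\begin{remark}
The runs in Proposition \ref{prop:clock} use two different parameters. We do not know whether the exponential formula with constant parameters holds for every strongly quasiconvex lsc function. By Theorem \ref{thm:rate}, a failure could only concern the speed at which the trajectory is traversed.
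\end{remark}

\end{document}
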